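# Aggregating Two or Three Identical Generators Can Exponentially Lengthen Branch-and-Cut Proofs in Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact aggregation of identical generators removes symmetry from the unit commitment (UC) problem without changing its optimal value. We show that it can also destroy every short branch-and-cut proof of optimality. We construct single-bus instances with $T$ periods, $O(T)$ generators and polynomially bounded data, in which only two generators are identical. The original 3-bin formulation is solved at the root by $O(T)$ lift-and-project cuts of bounded rank. Once the pair is aggregated, branch-and-cut with arbitrary split disjunctions and split cuts needs $2^{T^{\Omega(1)}}$ steps. A second family has three identical generators and the same lower bound, although its original formulation has a polynomial-size tree that uses only variable branching. The lower bound covers both aggregated formulations of Knueven, Ostrowski and Watson. For each fixed $L$, the instances can also be chosen to defeat every aggregation whose variables each describe at most $L$ consecutive periods. The instances are worst-case constructions.

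## Nomenclature

### Indices and Sets

| Symbol | Meaning |
|---|---|
| $g\in\mathcal G$ | Generators. |
| $\mathcal K\subset\mathcal G$ | The identical generators; there are $k\in\{2,3\}$ of them. |
| $t\in\{1,\dots,T\}$ | Periods. |

### Parameters

| Symbol | Meaning |
|---|---|
| $\mathbf D_t$ | Demand in period $t$. |
| $\underline{\mathbf P}^g,\ \overline{\mathbf P}^g$ | Output limits. |
| $\mathbf{SU}^g,\ \mathbf{SD}^g$ | Output limits in the first and last period of a run. |
| $\mathbf{UT}^g,\ \mathbf{DT}^g$ | Minimum up and down times. |
| $N,\ L$ | Size parameter and window length of the construction. |

### Variables

| Symbol | Meaning |
|---|---|
| $p^g_t$ | Total output of $g$ in period $t$. |
| $u^g_t,\ v^g_t,\ w^g_t$ | Binary on, startup and shutdown indicators. |
| $\omega$ | The binary variable that equals the objective in our instances. |

## 1 Introduction

Unit commitment (UC) is usually written as a mixed-integer linear program and solved by branch-and-cut. Identical generators make this program symmetric, so a solver may examine many relabelings of one schedule.

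One remedy keeps the variables of every generator and discards the relabelings. This can be done by modified orbital branching [2], by static inequalities [3], or by inequalities that also break symmetries arising in subproblems [4].

A second remedy replaces the variables of identical generators by counts. Knueven, Ostrowski and Watson [1] give two exact ways to do so: a 3-bin formulation for fast-ramping generators and an extended formulation (EF) for the general case. In their experiments aggregation clearly outperforms the inequalities of [3], and they regard it as the preferred treatment of symmetry whenever it is available. Related work asks when smaller aggregated models are exact [5–7], and [8] gives counterexamples for two of them. These studies leave open whether an *exact* aggregation can make an instance substantially harder.

In this paper we show that it can, by comparing shortest optimality proofs on specially constructed instances.

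- With two identical generators, linearly many cuts of bounded rank solve the original formulation (Theorem 1).
- With three, a polynomial-size variable-branching tree solves it without cuts (Theorem 2).
- In both cases, either aggregation of [1] needs a proof of size $2^{T^{\Omega(1)}}$, even with general branching and split cuts. The same holds for every aggregation that is local in time, in the sense of Definition 1 (Theorem 3).

The short proofs survive the addition of symmetry-breaking inequalities. The gap arises because the identity of the running generator carries information about the whole past of the schedule. A solver can branch on that identity, and aggregation removes it from the model.

The closest results we know show that extended formulations and binary expansions can have stronger split closures than the models they extend [9, 10]. We know of no earlier superpolynomial separation between a UC formulation and its exact aggregation. Our lower bound rests on the interpolation theorem of Gläser and Pfetsch [11], the lifting theorem of Garg et al. [12], and a resolution bound of Dantchev and Riis [13]. The idea of lifting a formula that has a simple algebraic refutation is from Göös et al. [14]. Computing with products of permutations goes back to Barrington [15, 16], and locating an inconsistency by bisection is in the spirit of Pudlák and Buss [17]. Our contribution is to show that ordinary identical generators can be forced to perform such computations, while their aggregate stays an affine function of the input.

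Section 2 defines the formulations and the proofs we compare. Section 3 builds the instances. Section 4 gives the short proofs, Section 5 gives the lower bound, and Section 6 concludes. The appendix constructs the hard formula.

## 2 Unit Commitment Formulations

### 2.1 Original and Aggregated Models

The *original formulation* minimizes cost subject to

$$\sum_{g\in\mathcal G}p^g_t=\mathbf D_t \tag{1}$$

and, for every generator and every $t\in\{1,\dots,T\}$,

$$
\begin{aligned}
&\underline{\mathbf P}u_t\le p_t\le \overline{\mathbf P}u_t-(\overline{\mathbf P}-\mathbf{SU})v_t, &&\text{(2a)}\\
&p_t\le \overline{\mathbf P}u_t-(\overline{\mathbf P}-\mathbf{SD})w_{t+1}, &&\text{(2b)}\\
&u_t-u_{t-1}=v_t-w_t, &&\text{(2c)}\\
&\textstyle\sum_{i=t-\mathbf{UT}+1}^{t}v_i\le u_t, &&\text{(2d)}\\
&\textstyle\sum_{i=t-\mathbf{DT}+1}^{t}w_i\le 1-u_t. &&\text{(2e)}
\end{aligned}
$$

Here $u,v,w$ are binary and $w_{T+1}=0$. Each of our generators has redundant ramp rates, and has either $\mathbf{UT}=1$ or $\mathbf{SU}=\mathbf{SD}=\overline{\mathbf P}$. For such generators (2) is the fast-ramping model of [1].

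All generators are initially off. A generator is *available from period $a$* if its last shutdown occurred in period $a-\mathbf{DT}\le 0$. That shutdown enters (2e) as a constant and forces $u_t=0$ for $t<a$. All other historical terms are zero.

The aggregated 3-bin formulation sums (2) over $\mathcal K$ and keeps only the sums $U_t,V_t,W_t,P_t$. The aggregated EF [1, eq. (7)] has an integer variable $Y_{[a,b)}$ for the number of generators with a run on exactly $[a,b)$, together with variables for their total output. We treat both, and many possible refinements, at once.

**Definition 1.** An *$L$-local aggregation* keeps the variables and constraints of the generators outside $\mathcal K$. It replaces those of $\mathcal K$ by a vector $\xi$ in a polyhedron $\Pi$, with some coordinates declared integer. Each feasible joint schedule $(u^g,p^g)_{g\in\mathcal K}$ is represented by a point of $\Pi$ that meets the integrality requirements and is rational if the schedule is. The total output of $\mathcal K$ is an affine function of this point. Each coordinate of $\xi$ must either

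1. be determined by the unordered family of the schedules restricted to a fixed window of at most $L$ consecutive periods, or
2. vanish unless some generator of $\mathcal K$ is on for at least $L-1$ consecutive periods.

Both aggregations of [1] are $L$-local for every $L\ge2$. In the EF, the variables of $[a,b)$ are of the first kind when $b-a+2\le L$, and of the second kind otherwise. Locality is preserved by binary expansion of integer variables and by adding any inequalities valid for all joint schedules of $\mathcal K$.

### 2.2 Branch-and-Cut Proofs

A *split disjunction* is $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$, where $\pi,\pi_0$ are integral and $\pi$ is supported on integer variables. A *split cut* for a polyhedron is a rational inequality valid on both of the resulting parts. Gomory and mixed-integer rounding cuts are examples. A *lift-and-project cut* is a split cut whose disjunction sets one binary variable to 0 or 1 [18].

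A *branch-and-cut proof* is a tree of polyhedra whose root is the LP relaxation. Each internal node either branches on a split disjunction or adds a split cut. The tree *proves the bound $\gamma$* if the objective is at least $\gamma$ on every leaf. Its *size* is its number of nodes.

**Lemma 1.** *Let $\varphi$ be a rational affine map from one LP relaxation $Q'$ into another, $Q$. Suppose it expresses each integer variable of $Q$ as an integer combination of integer variables of $Q'$ plus an integer. Then substituting $\varphi$ into a branch-and-cut proof for $Q$ gives a proof of the same size for $Q'$, in which $\varphi$ maps each node into the corresponding node.*

*Proof.* Split disjunctions become split disjunctions. If a node is mapped into its counterpart, then so is each side of a disjunction at that node. A substituted cut is therefore valid on both sides of its substituted disjunction. Induct from the root. □

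Taking $\varphi$ to be summation over $\mathcal K$ shows that 3-bin aggregation never shortens the shortest branch-and-cut proof. The question is how much it can lengthen it.

We add lift-and-project cuts in *rounds*, each cut being derived from the polytope at the start of its round. The number of rounds bounds the rank. An inequality is *$d$-checkable* on a polytope if there are at most $d$ binary variables such that it holds at every point where those variables are integral. The following facts are standard (cf. [18]).

**Lemma 2.** *Let $Q$ be a rational polytope whose binary variables lie in $[0,1]$.*

*(a) Let $\psi$ be a rational affine function that is nonnegative on $Q$. Any derivation of lift-and-project cuts on the face $\psi=0$ becomes a derivation on $Q$, with the same rounds, when each cut $\ell\ge0$ is replaced by $\ell+\lambda\psi\ge0$ for a suitable $\lambda\ge 0$.*

*(b) A $d$-checkable inequality can be derived with fewer than $2^d$ cuts in at most $d$ rounds.*

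*Proof.* (a) By induction, the face $\psi=0$ of the current polytope is the current polytope of the given derivation. Consider a cut $\ell\ge0$ and the two sides of its disjunction. Each vertex of either side has $\psi>0$ or $\ell\ge0$. There are finitely many vertices, so a large $\lambda$ works.

(b) The case $d=0$ is trivial. Otherwise choose one of the variables. On each of its two faces the inequality is $(d-1)$-checkable. Derive it on both by induction, and lift the two derivations in parallel by (a). The inequality is then a lift-and-project cut. □

## 3 Constructing the Instances

### 3.1 A Hard Formula

For a CNF formula $\Phi$ in variables $z_1,\dots,z_n$, read the literal $\neg z_i$ as $1-z_i$. Let $Q_\Phi\subset[0,1]^n$ be the polytope on which the literals of each clause sum to at least 1. The appendix proves the following.

**Lemma 3.** *For each $N\ge2$ there is a formula $\Phi$ with $n=N^{O(1)}$ variables and $\kappa=N^{O(1)}$ clauses, each with at most 9 literals on distinct variables, that has these properties.*

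*(a) Every tree of split disjunctions on $Q_\Phi$ whose leaves are all empty has $2^{\Omega(N/\log N)}$ leaves.*

*(b) There are integer-valued functions $f_1,\dots,f_m$ on $\{0,1\}^n$, with $m\le\kappa$, such that $f_1+\dots+f_m=2$ identically. Each $f_i$ depends on at most 12 variables. It has $O(1)$ associated clauses and vanishes whenever they are satisfied.*

Put $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Each $f_i$ has a unique expansion $f_i=\sum_S\hat f_i(S)\chi_S$, supported on subsets of its variables. The coefficients are integers divided by $2^{12}$, so they have residues modulo 3. Let $S_1,\dots,S_\rho$ list all subsets of the variable sets of the $f_i$, so that $\rho\le2^{12}m$. Uniqueness of the expansion gives

$$\sum_i\hat f_i(\emptyset)=2,\qquad \sum_i\hat f_i(S)=0\quad(S\ne\emptyset). \tag{3}$$

### 3.2 The Identical Generators

The $k$ generators of $\mathcal K$ are all available from period 1 and have

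$$\underline{\mathbf P}=\mathbf{SU}=\mathbf{SD}=1,\qquad \overline{\mathbf P}=2,\qquad \mathbf{UT}=1,\qquad \mathbf{DT}=4k-5 .$$

The last part of the horizon is divided into *slots* of four periods. In slot $j$, the class $\mathcal K$ will have to produce

$$(1,\ 3-3\beta_j,\ 1,\ 1),\qquad \beta_j\in\{0,1\}. \tag{4}$$

We call the slot a *handover* if $\beta_j=1$ and a *pulse* if $\beta_j=0$.

Every sequence of slots can be served by the following *queue schedule*. All of $\mathcal K$ is off until the first slot, when one generator starts and the others form a queue.

- In a handover, the running generator shuts down in the second period. The head of the queue starts in the third.
- In a pulse, the head of the queue runs at output 1 in the second period only. The running generator produces 2 in that period.

A generator that shuts down joins the tail of the queue. It restarts $k-1$ slots later, after at least $4(k-1)-1=\mathbf{DT}$ periods off.

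We now show that the slots force this behavior. Let $s_j$ be the generator that is on at the end of slot $j$, and let $o_j$ be the one that shuts down during it. The *state* of the slot is defined as follows.

- For $k=2$, it is the linear expression $\varepsilon_j=u^1_t-u^2_t$, where $t$ is the last period of the slot.
- For $k=3$, label the generators by $\mathbb Z_3$. The state is $(s_j,\varepsilon_j)$, where $\varepsilon_j=s_j-o_j\in\mathbb Z_3$.

**Lemma 4.** *Let $j\ge2$. Take a point of the LP relaxation of (2) for $\mathcal K$ whose variables $u,v,w$ are binary in slots $j-1$ and $j$, and whose total output there is (4). Then both states are well defined, $\varepsilon_{j-1}$ and $\varepsilon_j$ are $\pm1$, and*

$$
\begin{aligned}
k=2:\quad&\varepsilon_j=(-1)^{\beta_j}\varepsilon_{j-1};\\
k=3:\quad&(s_j,\varepsilon_j)=\begin{cases}(s_{j-1}+\varepsilon_{j-1},\ \varepsilon_{j-1})&\text{in a handover},\\ (s_{j-1},\ -\varepsilon_{j-1})&\text{in a pulse}.\end{cases}
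\end{aligned}\tag{5}
$$

*Proof.* Exactly one generator is on whenever the total output is 1. A handover therefore requires a shutdown in its second period. A pulse has at least two generators on in its second period, so it requires a shutdown in its third.

The $k-1$ slots ending with slot $j$ contain $\mathbf{DT}+1$ periods. They are covered by the two windows of $\mathbf{DT}$ periods that end in the third and fourth periods of slot $j$. Each window contains the $k-1$ required shutdowns, and the sum of (2e) over $\mathcal K$ allows at most $k-1$. So these slots contain no other shutdown. By (2e), the generators that shut down differ from each other and from $s_j$.

In a handover, $s_{j-1}$ is still on in the first period, so $o_j=s_{j-1}$. In a pulse, $s_{j-1}$ is on in the first two periods. Only one shutdown follows, so exactly one other generator is on in the second period. That generator has just started and produces 1. Hence $s_{j-1}$ produces $2>\mathbf{SD}$ and cannot shut down next, which gives $s_j=s_{j-1}$. This proves the case $k=2$.

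For $k=3$, we have $o_{j-1}\neq s_{j-1}$ by (2e), and the remaining generator is $s_{j-1}+\varepsilon_{j-1}$. Since $s_j,o_j,o_{j-1}$ are distinct, the remaining generator is $s_j$ in a handover and $o_j$ in a pulse. This is (5). □

We describe the sequence of slots by a word. The letter $\mathsf H$ is a handover, $\mathsf P$ is a pulse, and $\mathsf X_i$ is a *variable slot* with $\beta=z_i$. Fix $L\ge13$ and define the concatenations

$$\mathsf R_i=\mathsf H\,\mathsf X_i\,\mathsf P\,\mathsf H^{6L-1},\qquad \mathsf R_S=\prod_{i\in S}\mathsf R_i .$$

Under (5), $\mathsf R_i$ multiplies $\varepsilon$ by $(-1)^{z_i}$, and for $k=3$ it leaves $s$ unchanged. For $k=2$ this holds because it contains $6L+z_i$ handovers. For $k=3$ and $z_i=0$, the two pulses cancel and the $6L$ handovers restore $s$. For $k=3$ and $z_i=1$, two handovers add $2\varepsilon$ to $s$, the pulse reverses the direction, and the last $6L-1\equiv2$ handovers restore $s$.

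Thus $\mathsf R_S$ multiplies $\varepsilon$ by $\chi_S(z)$. For $k=3$, call $\theta=s\varepsilon\in\mathbb Z_3$ the *reading* of a state. Since $\varepsilon^2=1$,

$$\mathsf R_S\,\mathsf H^c\,\mathsf R_S\ \text{ increases the reading by }\ c\,\chi_S(z). \tag{6}$$

For $0\le i\le m$ and $1\le j\le\rho$, let $c_{ij}\in\{0,1,2\}$ be the residue of $\sum_{\nu\le i}\hat f_\nu(S_j)$ modulo 3. Our instances use the words

$$
k=2:\ \ \mathsf{HH}\prod_{j=1}^{\rho}\big(\mathsf R_{S_j}\mathsf R_{S_j}\big),\qquad
k=3:\ \ \mathsf{HH}\prod_{i=1}^{m-1}\prod_{j=1}^{\rho}\big(\mathsf R_{S_j}\mathsf H^{c_{ij}}\mathsf R_{S_j}\big). \tag{7}
$$

The parenthesized factors are called *blocks*.

### 3.3 The Remaining Generators

The other generators choose $z$, check the clauses, and leave the load (4) to $\mathcal K$. The horizon has four consecutive phases.

1. In periods $1,\dots,4n$, each of the $2n$ literals gets its own odd *opening period*.
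2. In periods $4n+1,\dots,6n$, each variable gets its own odd *closing period*.
3. The next $2\kappa+2$ periods carry a *residual load* $r_t(z)$. The first has load 9. Each clause then gets two periods, with loads equal to the sum of its literals and to 1. The last period has load 0.
4. The slots of (7) follow, with residual loads $r_t(z)$ given by (4).

In the last two phases write $r_t(z)=r_t(0)+\sum_i\alpha_{ti}z_i$, and let $n_t\le9$ count the nonzero $\alpha_{ti}$. We have $|\alpha_{ti}|\le3$, and $0\le r_t\le9$ on the unit cube. A period with $n_t>0$ is always followed by one with constant load 1.

A *wire* $e$ is a generator specified by a capacity $c_e$ and two periods $a_e<b_e$. It is available from $a_e$, has $\underline{\mathbf P}=\overline{\mathbf P}=c_e$, and has $\mathbf{UT}=b_e-a_e$. Each wire belongs to a literal, and $a_e$ is the opening period of that literal. Table 1 lists the wires. The number $M$ is 10 plus the largest total signal capacity of a literal, so every wire has capacity at least 10.

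**Table 1: Wires**

| Type | One for each | Literal | $c_e$ | $b_e$ |
|---|---|---|---|---|
| Signal | $\alpha_{ti}\ne0$ | $z_i$ | $13-\alpha_{ti}$ | $t$ |
| Signal | $\alpha_{ti}\ne0$ | $\neg z_i$ | $13$ | $t$ |
| Padding | literal $\ell$ | $\ell$ | $M$ minus the signal capacity of $\ell$ | $T+1$ |
| Master | literal $\ell$ | $\ell$ | $M$ | closing period of the variable of $\ell$ |

There are two more generators.

- The *checker* has output range $[1,9]$ and $\mathbf{UT}=2\kappa+1$. It is available from period $6n+1$.
- The *backup* has output range $[0,\max_t\mathbf D_t]$ and $\mathbf{UT}=T$. It is available from period 1.

All generators outside $\mathcal K$ have $\mathbf{SU}=\mathbf{SD}=\overline{\mathbf P}$. They receive the distinct minimum down times $T+1,T+2,\dots$, so none is identical to any other generator.

The demand is

$$\mathbf D_t=\sum_{e:\ a_e<t<b_e}c_e+E_t. \tag{8}$$

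Here $E_t=M$ in opening and closing periods, $E_t=0$ in the other periods up to $6n$, and $E_t=r_t(0)+13n_t$ afterwards.

The only cost is a startup cost of 1 for the backup. By (2c) and (2d), the objective equals $\omega:=u^{\text{backup}}_T$ throughout the LP relaxation, and $\omega=0$ keeps the backup off. Running the backup alone is feasible at cost 1.

We call this instance $I_k(N,L)$. It has $T\le L\,N^{O(1)}$ periods, $O(T)$ generators, and integer data of magnitude $O(T^2)$.

## 4 Solving the Original Formulation

Let $F$ be the face of the original LP relaxation given by $\omega=0$ and three groups of fixings:

- (i) $u^e_{a_e+1}=1$ for every wire;
- (ii) $u^e_{b_e+1}=0$ for every signal and master;
- (iii) $u^{\text{checker}}_{6n+1}=1$.

**Lemma 5.** *Given $\omega=0$ and the earlier groups, reversing any one of these fixings makes the LP infeasible. On $F$, wire $e$ is on for $a_e<t<b_e$ and off for $t<a_e$ and $t>b_e$. Signals and masters satisfy*

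$$u^e_{b_e}\ge1-u^e_{a_e}. \tag{9}$$

*The checker is on in all but the last period of phase 3, and off otherwise.*

*Proof.* In period $a_e+1$ the demand equals the total capacity of the available wires. The only other source is $\mathcal K$, which supplies at most $6<c_e$. This gives (i). Then (2c) gives $v^e_{a_e}+v^e_{a_e+1}\ge1$ and $v^e_{a_e+1}\ge1-u^e_{a_e}$. By (2d), the wire is on for $a_e<t<b_e$ and (9) holds.

These running wires supply the sum in (8), so all other generators together supply $E_t$. Since $E_{b_e+1}\le1<c_e$, we get (ii). Then $w^e_{b_e}+w^e_{b_e+1}\ge1$, and (2e) keeps the wire off afterwards.

In period $6n+1$ the checker and $\mathcal K$ must supply $9>6$, which gives (iii). The checker stays on by (2d). The zero load at the end of phase 3 turns it off, and (2e) keeps it off. □

From now on, $z_i$ denotes the variable $u^e_{a_e}$ of the master $e$ of the positive literal $z_i$. To *inspect a variable* is to fix $u^e_{a_e}$ for both of its masters at binary values. To *inspect a period* $t>6n$ is to inspect the variables of $r_t$ and to fix $u^e_t$ at a binary value for each signal with $b_e=t$.

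**Lemma 6.** *At every point of $F$ at which period $t$ has been inspected, the checker and $\mathcal K$ together produce $r_t(z)$.*

*Proof.* Let $z_i$ occur in $r_t$. If both of its masters were off in their opening periods, (9) would make them supply $2M>M$ in their closing period. So the master of the literal that is true under $z_i$ is on in its opening period. It supplies all of $M$ there, so the signals of that literal are off there. By (9), the signal of that literal with $b_e=t$ is on in period $t$.

These signals supply $13n_t-\sum_i\alpha_{ti}z_i$, which leaves $r_t(z)\le9$. Every other signal with $b_e=t$ has binary status and capacity at least 10, so it is off. □

In particular, if the period of a clause has been inspected and the LP is feasible, then $z$ satisfies that clause, because the checker produces at least 1.

To *query* slot $j\ge2$ is to inspect the periods of slots $j-1$ and $j$, and to fix the variables $u,v,w$ of $\mathcal K$ in those slots at binary values. A query fixes $O(1)$ variables. If the LP remains feasible, Lemmas 4 and 6 show that the query determines both states and that they obey (5).

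### 4.1 Two Generators: Cuts Without Branching

**Theorem 1.** *The optimal value of $I_2(N,L)$ is 1. In the original formulation, $\omega\ge1$ can be derived with $O(T)$ lift-and-project cuts in $O(1)$ rounds. The constants are independent of $N$ and $L$.*

*Proof.* We first derive $0\ge1$ on the face $\omega=0$. By Lemma 5, three rounds of cuts reduce this face to $F$. We then proceed in four stages. Each adds $O(T)$ equations or inequalities that are $O(1)$-checkable on the polytope left by the previous stage.

*Stage 1.* For every slot $j\ge2$, add $\varepsilon_j=-\varepsilon_{j-1}$ if its letter is $\mathsf H$, and $\varepsilon_j=\varepsilon_{j-1}$ if its letter is $\mathsf P$. Each equation is checked by querying the slot.

*Stage 2.* For every block $\mathsf R_S\mathsf R_S$, add the equation saying that $\varepsilon$ is the same before and after it. To check it, query the at most 24 variable slots of the block. Together with Stage 1, this makes (5) hold throughout the block, so $\varepsilon$ is multiplied by $\chi_S(z)^2=1$.

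Now $\varepsilon$ equals $\varepsilon_2$ at every block boundary. Let $\eta_S$ denote $\varepsilon$ in the middle of the block of $S$, so that $\eta_\emptyset=\varepsilon_2$.

*Stage 3.* For every $i$, add the linear equation

$$\sum_S\hat f_i(S)\,\eta_S=0. \tag{10}$$

To check it, inspect the variables of $f_i$ and the periods of its associated clauses. Also query the variable slots in the blocks of all subsets of its variables. At any remaining point $f_i(z)=0$, and $\eta_S=\chi_S(z)\varepsilon_2$ for these subsets. The left side of (10) is then $f_i(z)\varepsilon_2=0$.

*Stage 4.* By (3), the sum of the equations (10) is $2\varepsilon_2=0$. Querying slot 2 forces $\varepsilon_2=\pm1$, so $0\ge1$ is $O(1)$-checkable.

By Lemma 2(b), all of this takes $O(T)$ cuts in $O(1)$ rounds. Lemma 2(a) lifts the derivation to the whole relaxation, where it ends with $\lambda\omega\ge1$. One more cut, from the disjunction on $\omega$, gives $\omega\ge1$. The backup attains this bound. □

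For a fixed number of rounds, one can optimize over all lift-and-project cuts in polynomial time by nesting the disjunctive formulations of [18]. So a generic polynomial-time relaxation computes the optimal value of these instances.

### 4.2 Three Generators: Branching Without Cuts

Let $k=3$ and work modulo 3. For $1\le i<m$ and $0\le j\le\rho$, let $A(i,j)$ be the reading after the first $j$ blocks of row $i$ in (7), minus the reading before that row. Two queries evaluate it. By (6), it ought to equal

$$\sum_{j'\le j}c_{ij'}\,\chi_{S_{j'}}(z). \tag{11}$$

For $i=0$ and $i=m$ we define $A(i,j)$ by (11). By (3), these values do not depend on $z$, and $A(0,\rho)=0$ while $A(m,\rho)=2$.

Algorithm 1 describes a tree rooted at $F$. Every inspection and query is carried out by branching on the variables involved. A branch ends as soon as its LP is infeasible.

> **Algorithm 1 (Bisect).** Branches on $F$ until the LP is infeasible.
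>
> 1. By bisection, find $i$ with $A(i-1,\rho)\ne A(i,\rho)$.
> 2. Inspect the variables of $f_i$ and the periods of its associated clauses.
> 3. Put $\Delta(j)=A(i,j)-A(i-1,j)-\sum_{j'\le j}\hat f_i(S_{j'})\chi_{S_{j'}}(z)$. By bisection, find $j$ with $\Delta(j-1)\ne\Delta(j)$.
> 4. Inspect the variables in $S_j$. Choose $i'\in\{i-1,i\}$ with $A(i',j)-A(i',j-1)\ne c_{i'j}\chi_{S_j}(z)$.
> 5. From the state before block $(i',j)$, predict its states by (5). By bisection, find and query a slot whose state differs from the prediction while that of its predecessor agrees.

**Theorem 2.** *The optimal value of $I_3(N,L)$ is 1. In the original formulation this bound has a proof of size $T^{O(1)}$ that branches only on single binary variables and uses no cuts. The exponent is independent of $N$ and $L$.*

*Proof.* Branch on $\omega$; the side $\omega=1$ is a leaf. On the other side, branch in order on the variables in (i)–(iii). By Lemma 5, each such branching has an infeasible child, so we reach $F$ with $O(T)$ nodes. Now run Algorithm 1. We check that each step is possible as long as the LP is feasible.

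Step 1 is possible because $A(0,\rho)\ne A(m,\rho)$. After Step 2 we have $f_i(z)=0$, and every term of the sum in Step 3 is known. Then $\Delta(0)=0$ and $\Delta(\rho)=A(i,\rho)-A(i-1,\rho)\ne0$, so Step 3 is possible.

If neither choice in Step 4 worked, the identity $c_{ij}-c_{i-1,j}=\hat f_i(S_j)$ would give $\Delta(j-1)=\Delta(j)$. Moreover $i'\notin\{0,m\}$, since those rows satisfy (11) by definition.

By (6), the state at the end of block $(i',j)$ differs from its prediction, while the state before the block agrees with it. So Step 5 is possible, and it finds a queried slot that violates (5). By Lemmas 4 and 6, the LP is then infeasible.

Each of the three bisections makes $O(\log T)$ queries, and the other steps fix $O(1)$ variables. The subtree at $F$ therefore has depth $O(\log T)$ and size $T^{O(1)}$. The backup attains the bound. □

Both theorems remain true when constraints are added to the formulation without changing its optimum, because every cut stays valid and every infeasible LP stays infeasible. This covers the symmetry-breaking inequalities of [3, 4].

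## 5 The Potential Cost of Aggregation

The identity of the running generator depends on many coordinates of $z$. In contrast, each aggregated variable depends on at most one.

**Theorem 3.** *Let $k\in\{2,3\}$ and $L\ge13$. In every $L$-local aggregation of $I_k(N,L)$, every branch-and-cut proof of a positive lower bound has size $2^{\Omega(N/\log N)}$.*

*Proof.* We construct an affine map $\varphi$ from $Q_\Phi$ into the aggregated LP relaxation, with $\omega=0$ on its image.

*The identical generators.* For $z\in\{0,1\}^n$, let $\xi(z)\in\Pi$ represent the queue schedule for the word (7). This schedule exists whether or not $z$ satisfies any clauses.

The word begins and ends with a handover and never has three consecutive pulses. So no run lasts more than 11 periods, and the coordinates of the second kind in Definition 1 vanish.

At a slot boundary, any two arrangements of the running generator and the queue differ by a relabeling. Hence the unordered family of schedules on a window depends only on the types of the slots that the window meets. A window of $L$ periods meets at most one variable slot. Each coordinate of $\xi(z)$ is therefore a function of at most one bit $z_i$.

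It follows that $\xi$ extends to a rational affine map, with integer coefficients in the integer coordinates. By convexity it sends $[0,1]^n$ into $\Pi$. The resulting output is 0 before phase 4 and $r_t(z)$ during it.

*The wires.* A wire has a feasible *early* schedule, on during $[a_e,b_e)$, and a feasible *late* schedule, on during $[a_e+1,b_e+1)$. Both are truncated at $T$. Suppose its literal has value $\ell\in[0,1]$ at $z$. Give a master the convex combination with weight $\ell$ on the early schedule. Give a signal or padding wire the combination with weight $\ell$ on the late schedule.

*The checker and backup.* The checker is on in all but the last period of phase 3, and produces $r_t(z)$ there. This lies in $[1,9]$ for $z\in Q_\Phi$. The backup is off.

*The demand.* Wires with $a_e<t<b_e$ supply the sum in (8), so it remains to supply $E_t$. In an opening period, the master supplies $M\ell$ and the other wires of its literal supply $M(1-\ell)$. In a closing period, the two masters supply $M(1-z_i)+Mz_i$. In the other periods up to $6n$, nothing more is on. For $t>6n$, the signals with $b_e=t$ supply $13n_t-\sum_i\alpha_{ti}z_i$, and the checker and $\mathcal K$ supply $r_t(z)$. The total is $E_t$ in every case.

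Thus $\varphi$ satisfies the hypotheses of Lemma 1, with all of $z$ regarded as integer. Take a proof of a positive bound, of size $\sigma$. None of its leaves contains a point with $\omega=0$. Substitution therefore gives a branch-and-cut proof for $Q_\Phi$ whose leaves are all empty.

Finally we remove the cuts in the standard way [11, 19]. Scale a cut to $\alpha z\le\alpha_0$ with integer data, and branch on $\alpha z\le\alpha_0\ \vee\ \alpha z\ge\alpha_0+1$. Below the second child, branch on the disjunction that produced the cut. Both new leaves are empty. We obtain a tree of split disjunctions with at most $3\sigma$ leaves, and Lemma 3(a) completes the proof. □

For fixed $L$ we have $T\le N^{O(1)}$, so the bound is $2^{T^{\Omega(1)}}$. The choice $L=13$ already covers both aggregations of [1]. Longer windows do not remove the difficulty. For any fixed $\delta>0$, taking $L$ to be a large enough power of $N$ gives $L\ge T^{1-\delta}$, and the bound is still $2^{T^{\Omega(1)}}$ with an exponent depending on $\delta$.

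## 6 Conclusion

Exactness of an aggregation gives no guarantee on the work needed to prove optimality. Merging one pair of identical generators can replace a linear number of root cuts by a proof of size $2^{T^{\Omega(1)}}$. With three generators, plain variable branching on the original model can beat every branch-and-cut proof on the aggregated one by a comparable margin. Tighter inequalities for the merged generators, binary expansions and further local variables do not close the gap.

Our instances are artificial and the constants are large, so the results do not conflict with the speedups reported in [1]. The lower bound covers split disjunctions and split cuts. It does not cover reformulation or dominance reasoning in presolve. We leave open whether two generators suffice for the separation given by Theorems 2 and 3.

## Appendix

Here we prove Lemma 3.

## A Results Used

A *monotone real circuit* has gates of fan-in two, each computing an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$. The *resolution width* of an unsatisfiable CNF is the least $d$ such that it has a resolution refutation in which every clause has at most $d$ literals.

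Remove two opposite corners from a $2N\times2N$ chessboard. Let $\mathcal E$ be the set of domino positions, and let $\mathcal E_B$ be the set of those covering square $B$. The formula $\mathrm{CB}_N$ has one variable for each position. For each square it has the at most seven clauses saying that exactly one position in $\mathcal E_B$ is chosen.

**Theorem A (Dantchev and Riis [13]).** *Every resolution refutation of $\mathrm{CB}_N$ has size $2^{\Omega(N)}$.*

There are at most $(2|\mathcal E|+1)^d$ clauses with at most $d$ literals, and $|\mathcal E|=\Theta(N^2)$. So $\mathrm{CB}_N$ has resolution width $\Omega(N/\log N)$.

For an integer $\Lambda$, index a vector $q$ by pairs $(C,J)$, where $C$ is a clause and $J$ maps the variables of $C$ to $[\Lambda]=\{1,\dots,\Lambda\}$. We use two families of binary vectors.

- For $\pi\in[\Lambda]^{\mathcal E}$, let $q^\pi_{C,J}=1$ exactly when $J$ is a restriction of $\pi$.
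- For $y\in\{0,1\}^{\mathcal E\times[\Lambda]}$, let $q^y_{C,J}=1$ exactly when the values $y_{e,J(e)}$ satisfy $C$.

**Theorem B (Garg, Göös, Kamath and Sokolov [12]).** *Let an unsatisfiable CNF with bounded clause length on the variable set $\mathcal E$ have resolution width $d$. Let $\Lambda$ be a sufficiently large fixed power of $|\mathcal E|$. Then every monotone real circuit that outputs 1 on all $q^\pi$ and 0 on all $q^y$ has size $|\mathcal E|^{\Omega(d)}$.*

This is the circuit form of their lifting theorem for triangle-dags. Such a circuit gives a triangle-dag that finds a coordinate with $q^\pi_{C,J}>q^y_{C,J}$, and hence a clause falsified by the values $y_{e,\pi(e)}$.

**Theorem C (Gläser and Pfetsch [11, Theorem 4]).** *Let an integer-infeasible system of linear inequalities with integer data in $n$ binary variables $(x,y,q)$ consist of two parts. Written in $\le$ form, one part involves only $(x,q)$ and has nonpositive coefficients on $q$. The other involves only $(y,q)$ and has nonnegative coefficients on $q$. Suppose a tree of split disjunctions with $\sigma$ leaves refutes the system. Then a monotone real circuit of size $(n\sigma)^{O(\log n)}$ separates the binary $q$ for which the first part has a binary solution from those for which the second does.*

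## B Proof of Lemma 3

Take $\Lambda\ge2$ as in Theorem B for $\mathrm{CB}_N$. The variables $z$ of $\Phi$ are

- $x_{e,j}$ for $e\in\mathcal E$ and $1\le j<\Lambda$, with constants $x_{e,0}=1$ and $x_{e,\Lambda}=0$;
- $y_{e,j}$ for $e\in\mathcal E$ and $1\le j\le\Lambda$;
- $q_{C,J}$ for all pairs $(C,J)$.

For each pair $(C,J)$, the formula expresses two implications:

$$x_{e,J(e)-1}\ne x_{e,J(e)}\text{ for every variable }e\text{ of }C\quad\Longrightarrow\quad q_{C,J}=1, \tag{12}$$

$$q_{C,J}=1\quad\Longrightarrow\quad\text{the values }y_{e,J(e)}\text{ satisfy }C. \tag{13}$$

Since $C$ has at most four variables, (12) takes at most 16 clauses of at most 9 literals, and (13) takes one clause of at most 5. The formula has size $N^{O(1)}$.

*Part (a).* The clauses of (12) contain $q$ only positively, and those of (13) contain it only negatively. So they form the two parts required by Theorem C. The vector $q^\pi$ satisfies (12) when $x_{e,j}=1$ exactly for $j<\pi(e)$. The vector $q^y$ satisfies (13) together with $y$.

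A tree with $\sigma$ empty leaves therefore gives a monotone real circuit of size $(n\sigma)^{O(\log n)}$ that separates all $q^\pi$ from all $q^y$. The all-ones vector $q$ satisfies (12) and the zero vector satisfies (13), so by monotonicity the circuit outputs 1 on the $q^\pi$. Theorems A and B now give

$$(n\sigma)^{O(\log n)}\ge|\mathcal E|^{\Omega(N/\log N)}=2^{\Omega(N)}.$$

Since $\log n=O(\log N)$, it follows that $\sigma=2^{\Omega(N/\log N)}$.

*Part (b).* Give each square $B$ the sign $\operatorname{sgn}(B)=+1$ if it has the more frequent color and $-1$ otherwise. The signs sum to 2. For each square $B$ and each map $J:\mathcal E_B\to[\Lambda]$, define

$$f_{B,J}=\operatorname{sgn}(B)\,\Big(1-\sum_{e\in\mathcal E_B}y_{e,J(e)}\Big)\prod_{e\in\mathcal E_B}\big(x_{e,J(e)-1}-x_{e,J(e)}\big).$$

This function is integer-valued and depends on at most 12 variables. Each pair $(B,J)$ has its own clause (13), coming from the clause that says $B$ is covered. So there are at most $\kappa$ functions.

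Associate with $f_{B,J}$ the clauses (12) and (13) for the clauses $C$ of square $B$ and the corresponding restrictions of $J$. Suppose they hold and the product is nonzero. Then all these $q$-variables equal 1, so exactly one $y_{e,J(e)}$ with $e\in\mathcal E_B$ equals 1. Hence $f_{B,J}$ vanishes whenever its associated clauses hold.

Finally, $\sum_{j=1}^{\Lambda}(x_{e,j-1}-x_{e,j})=1$ identically. Writing $h_e=\sum_{j}(x_{e,j-1}-x_{e,j})\,y_{e,j}$, we get

$$\sum_Jf_{B,J}=\operatorname{sgn}(B)\Big(1-\sum_{e\in\mathcal E_B}h_e\Big).$$

Each domino covers one square of each sign, so every $h_e$ cancels in the sum over $B$. Therefore $\sum_{B,J}f_{B,J}=2$. □
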